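# A Nearly Exponential Computational Separation Between Convolutional and Fully-Connected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Malach and Shalev-Shwartz showed that a depth-2 convolutional network efficiently learns any function of $\log n$ consecutive bits, while a fully-connected network can start with a gradient of size $n^{-\Omega(\log n)}$. We make this separation nearly exponential, and extend it from the initial gradient to all of training. We give one explicit function of consecutive bits, and one distribution on $\{\pm1\}^n$, that a depth-2 convolutional network learns by SGD in polynomial time. Under the exponential hardness of Learning With Errors, fully-connected networks need time $2^{\Omega(n/\log^2 n)}$ to improve noticeably on a constant prediction. This holds with noiseless labels, for every depth, width and loss, and for every training method that respects the symmetry of the first layer. The same bound holds for locally-connected networks, so weight sharing alone accounts for the gap.

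## 1 Introduction

Convolutional networks (CNNs) outperform fully-connected networks (FCNs) on images, even though every CNN is a special case of an FCN. Malach and Shalev-Shwartz (2021), henceforth MS, offered a computational explanation. Call a function on $\{\pm1\}^n$ a **$k$-pattern** if it depends on only $k$ consecutive bits. MS proved that gradient descent on a depth-2 CNN learns every $k$-pattern in time $\mathrm{poly}(2^k,n)$. They also proved that for a parity of $k=\log n$ consecutive bits, the initial gradient of a polynomial-size depth-2 FCN is $n^{-\Omega(\log n)}$. This leaves the following question:

> *How large can the computational advantage of CNNs be, and can a better training method remove it?*

On the problem of MS, there are three ways to close the gap.

The first is to spend somewhat more time. Exhaustive search learns any function of $\log n$ bits in time $n^{O(\log n)}$, so *logarithmic patterns cannot give more than a quasi-polynomial gap*.

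The second is to change the algorithm. A small initial gradient does not rule out large steps, adaptive methods or deeper networks. In fact, Gaussian elimination learns parities without using the order of the bits.

The third is to use a **locally-connected network** (LCN), which has the receptive fields of a CNN but does not share weights. As MS point out, their positive result also holds for LCNs. They leave the comparison of CNNs and LCNs open.

Our main result closes all three routes. We construct an explicit $k$-pattern $f$ and an efficiently samplable distribution $\mathcal D$, with $k$ as large as $\Theta(n)$, that have the following properties.

1. A depth-2, stride-1 ReLU CNN with kernel size $k$, initialized with independent centered Gaussians and trained by SGD on both layers, reaches error $\epsilon$ in time $\mathrm{poly}(n)/\epsilon$ (Theorem 3).
2. Under the exponential hardness of Learning With Errors (LWE), every learner that is equivariant to permutations or to sign flips of the input needs time $2^{\Omega(k/\log^2k)}/\mathrm{poly}(n)$ to reach error $0.49$ (Theorem 7). This covers FCNs and LCNs of any depth and width. For $k=n^{\Omega(1)}$, ordinary polynomial hardness of LWE already gives a super-polynomial bound.
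3. With no assumption, noisy gradient descent on these networks needs $2^{\Omega(k/\log k)}/\mathrm{poly}(n)$ steps (Theorem 10).

The exponent in item 2 is optimal up to logarithmic factors, and proving item 2 with no assumption would imply $\mathsf P\ne\mathsf{NP}$ (Section 4.2).

Our positive result differs from that of MS in two ways. It concerns a specific problem, and its first step is larger than the later ones. Some restriction on the problem is unavoidable, because the class of all $k$-patterns has VC dimension at least $2^k$.

### 1.1 Related Work

Several works separate these architectures by polynomial factors. Li, Zhang and Arora (2021), Wang and Wu (2023) and Lahoti et al. (2024) bound sample complexity through equivariance, following Ng (2004). Mori and Weber (2026) compare the SGD dynamics of CNNs and LCNs. For uncorrelated positions, they find a slowdown equal to the number of positions.

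Shalev-Shwartz, Shamir and Shammah (2017) prove a gap for gradient descent with and without weight sharing that is exponential in the number of patches. The function on top of the filter is known and fixed, and the lower bound requires bounded step sizes. We borrow their idea that an easy signal can steer a shared filter. In our construction that signal is independent of the label, so a network without sharing cannot even learn weakly.

Abbe and Boix-Adserà (2022) prove general lower bounds for equivariant noisy gradient descent. Using sign flips and a parity-with-noise assumption, they also show that SGD on FCNs cannot learn a fixed function from noisy labels. We follow this strategy, which goes back to Shamir (2018). Shoshani and Shamir (2025) and Barzilai and Shamir (2026) give unconditional bounds for particular gradient methods. None of these lower bounds comes with a CNN that learns the hard problem.

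The closest result against arbitrary algorithms comes from juntas. Following Applebaum, Barak and Wigderson (2010), who used different assumptions, Vardi (2026) rules out learning $(\log n)$-juntas in time $n^{o(\log n/(\log\log n)^2)}$ under exponential LWE. Combined with MS, this separates CNNs from all efficient permutation-equivariant learners. That separation is necessarily quasi-polynomial, and it does not apply to LCNs.

Our target is the decryption function of a cipher in the style of Regev (2009). Decryption functions are a classical source of hard learning problems (Kearns and Valiant, 1994; Klivans and Sherstov, 2009), and periodic neurons were linked to lattices by Song, Zadik and Bruna (2021). Our new ingredient is an encoding of nearly linear length that a randomly initialized CNN learns to decrypt. It rests on two properties of a geometric sequence: it reads binary expansions, and shifting it only rescales it.

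## 2 Definitions and Notations

Let $\mathcal X=\{\pm1\}^n$, with coordinates $0,\dots,n-1$. For $0\le j\le n-k$, write $x^{(j)}=(x_j,\dots,x_{j+k-1})$. Logarithms are in base 2, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\sigma(t)=\max\{t,0\}$, and $\mathbb T=\mathbb R/\mathbb Z$. The hinge loss of a hypothesis $h$ is
$$L_{f,\mathcal D}(h)=\mathbb E_{x\sim\mathcal D}\max\{1-f(x)h(x),0\}.$$
Derivatives at kinks are taken to be $0$.

**Definition 1.** A **convolutional network** with $Q$ filters is
$$h(x)=\sum_{i=1}^{Q}\sum_{j=0}^{n-k}u_{ij}\,\sigma(\langle w_i,x^{(j)}\rangle+b_i).$$

Let $V$ be the matrix with rows $(w_i,b_i)$, and write $h(x)=\langle u,\Phi_V(x)\rangle$. There are at most $n$ windows, and $k+1\le n$. Cauchy–Schwarz therefore gives
$$\|\Phi_V(x)-\Phi_{V'}(x)\|\le n\|V-V'\|,\qquad \|\Phi_V(x)\|\le n\|V\|,\qquad \|\nabla_Vh(x)\|\le n\|u\|.\tag{1}$$

**Definition 2.** An **untied network** has the form $h(x)=H(Wx;U)$, where $H$ is an arbitrary architecture with parameters $U$. The entries of $W$ in a fixed mask are separate parameters, and the other entries are zero. The network is **fully-connected** if the mask is full, and **locally-connected** if each row of the mask is a window.

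**Definition 3.** A learner $\mathcal A$ maps a sample $S$ and a point $x$ to a random prediction $\mathcal A(S)(x)\in\{\pm1\}$. It has **cost** $C$ if this map is computed by a randomized Boolean circuit of size $C$, counting inputs. Its error $\mathrm{err}(\mathcal A)$ is the probability of misclassifying a fresh example, given an i.i.d. sample.

The learner is **$g$-equivariant** if $\mathcal A(gS)(gx)$ has the law of $\mathcal A(S)(x)$ for all $S,x$, where $g$ acts on inputs only. It is **symmetric** if it is $g$-equivariant for all coordinate permutations $g$, or for all diagonal sign matrices $g$.

The next fact is known (Ng, 2004; Li et al., 2021; Abbe and Boix-Adserà, 2022). A proof is in the appendix.

**Lemma 1.** *Let $g$ be a diagonal sign matrix or, for an FCN, a permutation matrix. Suppose that the map $(W,U)\mapsto(Wg^\top,U)$ preserves the law of the initialization and commutes with the optimizer. Then training an untied network, with any loss, is $g$-equivariant.*

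The initialization condition holds for FCNs with i.i.d. weights in $W$, and for LCNs with independent sign-symmetric weights. The optimizer condition holds for GD, SGD, momentum, RMSprop, AdaDelta and Adam, with any step sizes, batch schedule, clipping and weight decay. It survives finite precision if rounding is sign-symmetric and, in the case of permutations, sums are accumulated exactly.

**Definition 4 (LWE).** In dimension $d$, let $q$ be the least prime that is at least $d^3$, and let $\alpha=d^{-2}$. Draw $M\in\mathbb Z_q^{d^2\times d}$ and $\omega\in\mathbb Z_q^d$ uniformly, and draw $E\sim N(0,\alpha^2I)$. The task is to distinguish $(M,\ M\omega/q+E \bmod 1)$ from $M$ paired with a uniform point of $\mathbb T^{d^2}$. Reals are given to $d^3$ bits.

Let $\Lambda(d)$ be the largest integer $\Lambda\le2^d$ such that every circuit of size at most $\Lambda$ has advantage at most $1/\Lambda$ in this task. **Polynomial LWE** is the assumption $\Lambda(d)=d^{\omega(1)}$. **Exponential LWE** is the assumption $\Lambda(d)=2^{\Omega(d)}$.

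These parameters lie in the range of Regev's reduction from worst-case lattice problems, and the best known attacks take time $2^{\Theta(d)}$.

We now define the learning problem. Throughout, $m$ is an integer larger than a suitable absolute constant, and
$$p=\lceil\log m\rceil+5,\qquad k=mp,\qquad j^*=6m\lceil\log n\rceil,\qquad n\ge j^*+2k.$$
For example, $m=\lfloor n/(10\log n)\rfloor$ is allowed for large $n$, and gives $k=\Theta(n)$. Set
$$\rho=2^{-1/m},\qquad v=(1,\rho,\dots,\rho^{k-1}).$$

Fix $0\le i<m$. As $\xi$ ranges over $\{\pm1\}^p$, the values
$$\sum_{r=0}^{p-1}\rho^{i+rm}\xi_r=\rho^i\sum_{r=0}^{p-1}2^{-r}\xi_r$$
form an arithmetic progression. It is symmetric about $0$, has gap at most $2^{2-p}\le1/(8m)$, and extends beyond $\pm\frac12$. For $z\in\mathbb T$, represented in $[-\frac12,\frac12)$, let $\mathrm{enc}_i(z)$ be the vector $\xi$ whose value is nearest to $z$, with ties broken by a fixed rule. The rounding error is at most $1/(16m)$. Also, $\mathrm{enc}_i(-z)=-\mathrm{enc}_i(z)$ for all but finitely many $z$.

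**Definition 5 (the problem).** For $z\in\mathbb T^m$, the random input $X(z)\in\mathcal X$ consists of four consecutive parts.

- *Background:* independent bits with $\mathbb E x_a=\rho^a$, for $0\le a<j^*$.
- *Pattern:* $x_{j^*+i+rm}=\mathrm{enc}_i(z_i)_r$, for $0\le i<m$ and $0\le r<p$.
- *Negated copy:* $x_{j^*+k+a}=-x_{j^*+a}$, for $0\le a<k$.
- *Padding:* independent uniform bits.

Let $\tau=1/(32\sqrt m)$. Draw independently a label $y\in\{\pm1\}$ with $\mathbb Ey=1/n$, uniform $z_0,\dots,z_{m-2}\in\mathbb T$, and $e\sim N(0,\tau^2)$ conditioned on $|e|\le1/16$. Define $z_{m-1}$ by
$$z_0+\dots+z_{m-1}=\tfrac{1-y}{4}+e \pmod 1.$$
Let $\mathcal D$ be the law of $X(z)$. The target is the $k$-pattern
$$f(x)=\begin{cases}+1&\text{if }\mathrm{dist}(\langle v,x^{(j^*)}\rangle,\mathbb Z)<1/4,\\-1&\text{otherwise.}\end{cases}$$

**Lemma 2.** *For $x=X(z)$ and $y$ as above, the following hold.*

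*(a) We have $y=f(x)$.*

*(b) There is a fixed set $\mathcal K\subset[-k-\frac14,k]$ of at most $5n$ points, pairwise at least $\frac14$ apart, and fixed coefficients $|c_\kappa|\le64$, such that*
$$y\sum_{\kappa\in\mathcal K}c_\kappa\,\sigma(\langle v,x^{(j^*)}\rangle-\kappa)\ge4.$$

*(c) For every coordinate $a$, we have $|n\,\mathbb E[yx_a]-\rho^a|\le n^{-6}$.*

*Proof.* Let $\zeta=\langle v,x^{(j^*)}\rangle\in[-k,k]$. The $m$ rounding errors total at most $1/16$, and $|e|\le1/16$. Hence $\zeta$ is within $1/8$ of $(1-y)/4$ modulo 1, which proves (a).

It follows that $y\varphi(\zeta)\ge4$ for $\varphi(\zeta)=8-32\,\mathrm{dist}(\zeta,\mathbb Z)$. On $[-k,k]$,
$$\varphi(\zeta)=32\,\sigma(\zeta+k+\tfrac14)-64\sum_{r=-2k}^{2k-1}(-1)^r\sigma(\zeta-\tfrac r2),$$
which proves (b).

The background is independent of $y$, so $n\mathbb E[yx_a]=\rho^a$ for $a<j^*$. Each single $z_i$ is uniform and independent of $y$, and $\mathrm{enc}_i$ is odd almost everywhere. So $\mathbb E[yx_a]=0$ for $a\ge j^*$, and in this range $\rho^a\le\rho^{j^*}\le n^{-6}$. ∎

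By part (b), a depth-2 FCN with $O(n)$ neurons has zero loss. The separation is therefore not a matter of expressive power.

## 3 CNNs Efficiently Learn a Long Pattern

We show that the cost of learning $f$ with a CNN is polynomial in $n$, with no factor $2^k$.

**Theorem 3.** *Let $Q\ge n^{10}$ and $\gamma=Q^{-2}$. Initialize all parameters independently, with*
$$u_{ij}\sim N(0,Q^{-2}),\qquad w_{ia}\sim N(0,\gamma^2/k^2),\qquad b_i\sim N(0,\gamma^2).$$
*Train all parameters by SGD on the hinge loss, using fresh batches. The first step has step size $\eta_0=nQ$ and batch size at least $n^{16}$. All later steps have step size $\eta=1/(4n^2Q^2)$ and arbitrary batch size. Let $h_t$ be the network after $t$ steps.*

*With probability at least $1-e^{-n}$ over the initialization and the first batch, for every $T$,*
$$\frac1T\sum_{t=1}^T\mathbb E\,L_{f,\mathcal D}(h_t)\le\frac{8Q^2}{T},$$
*where the expectation is over the later batches. The same holds with exact population gradients.*

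The hinge loss bounds the classification error, so efficient learning follows.

**Corollary 4.** *Let $\epsilon\ge2e^{-n}$, $Q=n^{10}$ and $T=\lceil16n^{20}/\epsilon\rceil$. The sign of a uniformly chosen iterate among $h_1,\dots,h_T$ has error at most $\epsilon$.*

To prove Theorem 3, we first show that a single step makes the problem linearly separable. Analyses of one large step appear in Daniely and Malach (2020) and Damian, Lee and Soltanolkotabi (2022). Here the filters learn the direction $v$ from the background, and weight sharing carries it to the pattern.

**Lemma 5.** *With probability at least $1-e^{-n}$, the parameters $(V_1,u_1)$ after the first step satisfy $\|V_1\|\le Q$ and $\|u_1\|\le1/n$. Moreover, there is $u^*$ with $\|u^*\|\le1/n$ such that*
$$f(x)\langle u^*,\Phi_{V_1}(x)\rangle\ge3\quad\text{on the support of }\mathcal D.$$

*Proof.* Write the initial readout weights as $g_{ij}/Q$, with $g_{ij}$ standard Gaussian. Let $\widehat{\mathbb E}$ denote the average over the first batch.

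*Norms.* We use Hoeffding's inequality and the tail bound $\Pr[\chi^2_D>2D]\le e^{-D/8}$. Except with probability $2e^{-Qn/8}+2(n+1)e^{-n^2/2}$, we have
$$\|u_0\|\le\sqrt{2n/Q},\qquad\|V_0\|\le\gamma\sqrt{2nQ},$$
and the averages $\widehat{\mathbb E}y$ and $\widehat{\mathbb E}[yx_a]$ are all within $n^{-7}$ of their means. On this event, Lemma 2(c) gives
$$|n\widehat{\mathbb E}y-1|\le2n^{-6},\qquad|n\widehat{\mathbb E}[yx_a]-\rho^a|\le2n^{-6}\quad\text{for all }a.\tag2$$
By (1), we also have $|h_0(x)|<1$ for all $x$, and
$$\|u_1\|\le\|u_0\|+\eta_0n\|V_0\|\le(1+n^2)\sqrt{2n/Q}\le1/n,$$
$$\|V_1\|\le\|V_0\|+\eta_0n\|u_0\|\le1+n^2\sqrt{2nQ}\le Q.$$

*Good filters.* Let $A_i=\sum_jg_{ij}\rho^j$, $B_i=\sum_jg_{ij}$ and $\delta=1/(640n)$. For $\kappa\in\mathcal K$, let $J_\kappa$ be the set of filters $i$ whose initial values satisfy:

1. $\|w_i\|_1\le2\gamma$ and $b_i\in[3\gamma,4\gamma]$;
2. $\sum_j|g_{ij}|\le n^2$;
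3. $A_i\in[1/n,2/n]$ and $|B_i/A_i+\kappa|\le\delta$.

The sets $J_\kappa$ are disjoint. Condition 1 is independent of the other two. Its probability is at least a positive constant, by Markov's inequality and $\mathbb E\|w_i\|_1\le\gamma$. Condition 2 fails with probability at most $2ne^{-n^2/2}$.

For condition 3, note that $(A_i,B_i)$ is a centered Gaussian with covariance $\Sigma=\sum_j(\rho^j,1)^\top(\rho^j,1)$. The terms $j=0$ and $j=j^*$ sum to a matrix with determinant $(1-\rho^{j^*})^2\ge1/4$ and trace at most 4. Hence $\Sigma\succeq I/16$. Also $\det\Sigma\le n^2$. The density of $(A_i,B_i)$ is therefore $\Omega(1/n)$ on the disc of radius 3 about the origin. Condition 3 describes a subset of this disc with area $3\delta/n^2$.

Thus $\Pr[i\in J_\kappa]\ge c_0n^{-4}$ for an absolute constant $c_0>0$. The filters are independent. By the Chernoff bound, except with probability $5n\exp(-c_0n^6/8)$,
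$$|J_\kappa|\ge c_0Q/(2n^4)\quad\text{for all }\kappa\in\mathcal K.\tag3$$
The failure probabilities of the norm bounds, (2) and (3) sum to at most $e^{-n}$.

*The first step.* Fix $i\in J_\kappa$. By condition 1, this filter is initially active on every window of every input. The hinge loss is also in its linear range, since $|h_0|<1$. The updated weights are therefore
$$w'_{ia}=w_{ia}+\sum_jg_{ij}\,n\widehat{\mathbb E}[yx_{j+a}],\qquad b_i'=b_i+\sum_jg_{ij}\,n\widehat{\mathbb E}y.$$
Now apply (2) and the identity $\rho^{j+a}=\rho^jv_a$. With $\zeta=\langle v,x^{(j^*)}\rangle$, we get
$$\left|\langle w_i',x^{(j^*)}\rangle+b_i'-(A_i\zeta+B_i)\right|\le6\gamma+(k+1)\,n^2\cdot2n^{-6}\le3n^{-3}.$$
Since $\sigma$ is positively homogeneous and 1-Lipschitz, condition 3 gives
$$\left|A_i^{-1}\sigma(\langle w_i',x^{(j^*)}\rangle+b_i')-\sigma(\zeta-\kappa)\right|\le3n^{-2}+\delta\le2\delta.\tag4$$

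*The separator.* Set $u^*_{ij^*}=c_\kappa/(A_i|J_\kappa|)$ for $i\in J_\kappa$, and set all other entries to zero. By (4), $\langle u^*,\Phi_{V_1}(x)\rangle$ differs from $\sum_\kappa c_\kappa\sigma(\zeta-\kappa)$ by at most $5n\cdot64\cdot2\delta=1$. Lemma 2(b) then gives margin 3. Finally, by (3),
$$\|u^*\|^2\le\sum_{\kappa}\frac{64^2n^2}{|J_\kappa|}=O(n^7/Q)\le n^{-2}.\qquad∎$$

Next we show that the remaining steps fit the readout without destroying the filters. The argument adapts the perceptron analysis (Novikoff, 1962). The filters move only on margin violations, and the total number of violations is bounded.

**Lemma 6.** *Assume the conclusion of Lemma 5. Let $\widehat L_t$ be the loss of $h_t$ on the batch used to update it. Then $\sum_{t\ge1}\widehat L_t\le8Q^2$.*

*Proof.* Let $\widehat{\mathbb E}_t$ denote the average over that batch, and let $\pi_t=\widehat{\mathbb E}_t\mathbf 1\{yh_t(x)<1\}$. We show by induction that $\|V_t-V_1\|\le1$.

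Suppose this holds up to time $T$, and let $t\le T$. By (1), we have $y\langle u^*,\Phi_{V_t}(x)\rangle\ge2$ and $\|\Phi_{V_t}(x)\|\le2nQ$. The readout update is $u_{t+1}=u_t+\eta G_t$, where
$$G_t=\widehat{\mathbb E}_t\big[\mathbf 1\{yh_t(x)<1\}\,y\,\Phi_{V_t}(x)\big].$$
This vector satisfies $\|G_t\|\le2nQ\pi_t$ and
$$\langle G_t,u_t-u^*\rangle\le\widehat{\mathbb E}_t\big[\mathbf 1\{yh_t(x)<1\}(yh_t(x)-2)\big]=-\widehat L_t-\pi_t.$$
Since $\eta\|G_t\|^2\le\pi_t$, we obtain
$$\|u_{t+1}-u^*\|^2\le\|u_t-u^*\|^2-\eta(2\widehat L_t+\pi_t).$$
We start from $\|u_1-u^*\|\le2/n$. Hence $\|u_t\|\le3/n$ for $t\le T$, and
$$\eta\sum_{t=1}^T(2\widehat L_t+\pi_t)\le4/n^2.\tag5$$
Using (1) again,
$$\|V_{T+1}-V_1\|\le\sum_{t=1}^T\eta\,\pi_t\,n\|u_t\|\le12/n^2\le1.$$
This completes the induction. So (5) holds for every $T$, and $\sum_t\widehat L_t\le2/(n^2\eta)=8Q^2$. ∎

*Proof of Theorem 3.* Fix an initialization and a first batch for which the conclusion of Lemma 5 holds. The later batches are fresh, so $\mathbb E\widehat L_t=\mathbb EL_{f,\mathcal D}(h_t)$. Take expectations in Lemma 6. For population gradients, replace each batch average by the expectation under $\mathcal D$. ∎

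**Remark.** The proof does not rely on infinite precision. The estimates of Lemma 5 have inverse-polynomial slack. In Lemma 6, a rounding error of norm $\xi$ adds $O(\xi)$ per step to $\|u_t-u^*\|^2$ and to $\|V_t-V_1\|$. So $O(\log(QT))$ bits per parameter suffice, at the cost of a constant factor in the bound.

## 4 Learning the Long Pattern with FCNs and LCNs

The constant prediction $+1$ has error $\frac12-\frac1{2n}$. We show that a symmetric learner cannot do noticeably better without solving LWE.

**Theorem 7.** *Let $d=\lfloor m/(8\log m)\rfloor=\Theta(k/\log^2k)$. There is an absolute constant $c$ such that every symmetric learner $\mathcal A$ of cost $C$, run on the problem $(f,\mathcal D)$, satisfies*
$$\mathrm{err}(\mathcal A)\ge\frac12-\frac1{2n}-\frac{n^cC}{\Lambda(d)}.$$

Together with Corollary 4, this gives the separation.

**Corollary 8.** *Let $m=\lfloor n/(10\log n)\rfloor$. SGD on a depth-2 CNN reaches error $1/n$ in polynomial time. For symmetric learners, including the FCNs and LCNs of Lemma 1, the following hold.*

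- *Under polynomial LWE, polynomial cost implies error at least $\frac12-\frac1{2n}-n^{-\omega(1)}$.*
- *Under exponential LWE, there is $c_1>0$ such that, for large $n$, cost at most $2^{c_1n/\log^2n}$ implies error at least $\frac12-\frac1{2n}-2^{-c_1n/\log^2n}$.*

Long filters are needed only for the largest gap. Under exponential LWE, kernel size $k=\Theta(\log^2n)$ already separates CNNs from LCNs super-polynomially.

The idea behind Theorem 7 is that a symmetric learner does not know the signs with which the numbers $z_i$ should be added. For $s\in\{\pm1\}^m$, let $\mathcal D_s$ be the law of $(X(s\odot z),y)$, where $\odot$ is the coordinatewise product. Let $\mathcal D_0$ be the law of $(X(z'),y)$, where $z'$ is uniform on $\mathbb T^m$ and independent of $y$.

**Lemma 9.** *There is an absolute constant $c'$ with the following property. Draw $s$ uniformly, once. If $C'+Nn^{c'}\le\Lambda(d)$, then a circuit of size $C'$ distinguishes $N$ examples from $\mathcal D_s$ and $N$ examples from $\mathcal D_0$ with advantage at most $3N/\Lambda(d)$.*

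This is a form of the known hardness of LWE with binary secrets (Goldwasser et al., 2010; Brakerski et al., 2013; Micciancio, 2018). We need it on the torus and with exponentially small error terms, so the appendix gives a full proof.

*Proof of Theorem 7.* Fix $s$. Consider the pairs of coordinates
$$(j^*+i+rm,\quad j^*+k+i+rm),\qquad s_i=-1,\quad 0\le r<p.$$
Let $g_s$ negate both coordinates of each pair, and let $g_s'$ swap them. The two bits in each pair are opposite, and $\mathrm{enc}_i$ is odd almost everywhere. Hence both $(g_sX(z),y)$ and $(g_s'X(z),y)$ have law $\mathcal D_s$.

A symmetric learner is equivariant to at least one of $g_s$ and $g_s'$. So its error when trained and tested on $\mathcal D_s$ equals $\mathrm{err}(\mathcal A)$, for every $s$.

Consider the test that runs $\mathcal A$ on all examples but the last, and accepts if the last one is misclassified. It uses $N\le2C$ examples and has size $C'=C+O(n)$. Under $\mathcal D_s$, it accepts with probability $\mathrm{err}(\mathcal A)$. Under $\mathcal D_0$, the last label is independent of the prediction, so it accepts with probability at least $\frac12-\frac1{2n}$.

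Choose $c$ so that $n^c\ge6$ and $C'+Nn^{c'}\le n^cC$. If $n^cC>\Lambda(d)$, the theorem is trivial. Otherwise, Lemma 9 bounds the difference between the two acceptance probabilities by $6C/\Lambda(d)$. ∎

### 4.1 An Unconditional Bound for Noisy Gradient Descent

When the gradients are noisy, no assumption is needed. Let $G(\theta,x,y)$ be the gradient of any loss, clipped to norm at most 1. For arbitrary step sizes $\eta_t>0$, consider
$$\theta_{t+1}=\theta_t-\eta_t\big(\mathbb E\,G(\theta_t,x,y)+\xi_t\big),\qquad\xi_t\sim N(0,\lambda^2I).$$

**Theorem 10.** *Take an untied network whose initialization satisfies the condition of Lemma 1 for all sign matrices or, for an FCN, for all permutations. After $T$ steps, its expected classification error is at least*
$$\frac12-\frac1{2n}-8m^{1/4}2^{-m/2}\Big(1+\frac{\sqrt T}{2\lambda}\Big).$$

For $k=\Theta(n)$ and $\lambda\ge1/\mathrm{poly}(n)$, reaching error $0.49$ thus takes $2^{\Omega(n/\log n)}$ steps, whatever the size of the network. The proof is in the appendix.

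### 4.2 Limits of the Separation

*The exponent is nearly optimal.* Any $k$-pattern can be learned in time $\mathrm{poly}(n,2^k)$ by fitting a lookup table to each window, and this learner is equivariant to sign flips. Trying all sets of $k$ coordinates, with random tie-breaking, gives a permutation-equivariant learner that runs in time $n^{O(k)}$.

*An assumption is needed.* Suppose $\mathsf P=\mathsf{NP}$. Evaluating $\langle v,x^{(j^*)}\rangle$ to constant precision gives a polynomial-time function $\tilde f$ that agrees with $f$ on the support of $\mathcal D$. Consider a learner that first applies a uniformly random signed permutation to all its inputs, which makes it symmetric. It then finds, in polynomial time, a signed permutation $g$ such that $\tilde f\circ g$ fits the sample. There are $2^nn!$ candidates, so $O(n\log n)$ examples give any small constant error. An unconditional super-polynomial lower bound for symmetric learners would therefore prove $\mathsf P\neq\mathsf{NP}$.

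## 5 Neural Architecture Search

MS argue that architecture search cannot help when the order of the bits is hidden. For our problem, a search over connectivity does not help even when the order is known.

Consider a procedure that repeatedly trains untied networks with sign-symmetric initializations and optimizers as in Lemma 1. It may choose each mask and each upper architecture from the earlier losses, predictions and weight magnitudes. This includes magnitude pruning and searches over receptive fields.

Couple the runs on $S$ and on $gS$, for a sign matrix $g$, as in the proof of Lemma 1. By induction, the two runs observe the same statistics and make the same choices. The whole procedure is therefore a symmetric learner, and Theorem 7 applies to its total cost. A successful search must break the sign symmetry, as weight sharing does.

## A Additional Proofs

**Proof of Lemma 1.** Let $R(W,U)=(Wg^\top,U)$. This map preserves the mask and is a signed permutation of the parameters. Since $Wg^\top gx=Wx$, we have $h_{R\theta}(gx)=h_\theta(x)$. By the chain rule, the gradient at $R\theta$ on the example $(gx,y)$ is $R$ applied to the gradient at $\theta$ on $(x,y)$.

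The assumption on the optimizer means that applying $R$ to all past iterates and gradients applies $R$ to the next iterate, in law. Couple the two runs so that they start at $\theta_0$ and $R\theta_0$ and use the same batch indices. By induction, they can be coupled to have iterates $\theta_t$ and $R\theta_t$. Their predictions on $x$ and $gx$ then agree. ∎

**Proof of Lemma 9.** The sequence of hybrids follows Brakerski et al. (2013) and Micciancio (2018). The Gaussian splitting in Step 2 is the device of Brakerski and Döttling (2020) and Kim et al. (2023).

Write $\Lambda=\Lambda(d)$, $m'=m-1$ and $\nu^2=\tau^2/(2m')$. For large $m$,
$$m\le d^2,\qquad\alpha^2\le\nu^2/2,\qquad q^d\le m^{3d}\le2^{3m/8},\qquad N\le\Lambda\le2^{m/8}.$$

*Step 1: removing the label.* Let $a\in\mathbb T^{m'}$ consist of the first $m'$ coordinates of $s\odot z$. It is uniform. Since $(1-y)/4$ is its own negative modulo 1, the last coordinate of $s\odot z$ equals
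$$\tfrac{1-y}4+\langle s',a\rangle+s_{m-1}e,\qquad\text{where } s_i'=-s_{m-1}s_i.$$
Here $s'$ is uniform on $\{\pm1\}^{m'}$, and $e$ is symmetric. Dropping the condition $|e|\le1/16$ changes the law of $N$ examples by at most $2N\exp(-2m)$ in total variation.

Now consider the following map on $\mathbb T^m$: draw $y$, add $(1-y)/4$ to the last coordinate, apply $X$, and attach the label $y$. It sends a uniform point to an example from $\mathcal D_0$. Up to the truncation of $e$, it sends
$$H_0:\qquad(a,\ \langle s',a\rangle+e),\qquad e\sim N(0,\tau^2),$$
to an example from $\mathcal D_s$. It therefore suffices to compare $N$ samples of $H_0$ with $N$ uniform points. Below, $s'$ and a uniform matrix $M\in\mathbb Z_q^{m'\times d}$ are shared by all samples. The noise and a uniform $\omega\in\mathbb Z_q^d$ are fresh for each sample.

*Step 2: making $a$ pseudorandom.* Take independent $E\sim N(0,\nu^2I_{m'})$ and $\tilde e\sim N(0,m'\nu^2)$. Then $e=\tilde e-\langle s',E\rangle$ has law $N(0,\tau^2)$. Given $s'$ and $e$, the vector $E$ is Gaussian with mean $-s'e/(2m')$ and covariance
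$$\nu^2\Big(I-\frac{s's'^\top}{2m'}\Big)\succeq\frac{\nu^2}2I\succeq\alpha^2I.$$
So we may write $E=E_1+E_2$, where $E_1\sim N(0,\alpha^2I)$ is independent of $(s',E_2,e)$. The pair $(E_2,e)$ can be sampled efficiently given $s'$.

Given an LWE challenge $(M,\beta)$ with $m'$ rows, choose $s'$ and sample $(E_2,e)$. Set $a=\beta+E_2$, and output $(a,\langle s',a\rangle+e)$. If $\beta$ is uniform, this is a sample of $H_0$. If $\beta=M\omega/q+E_1$, it is a sample of
$$H_1:\qquad\big(M\omega/q+E,\ \ \langle M^\top s',\omega\rangle/q+\tilde e\big).$$
Knowing $M$ and $s'$, the reduction can generate further samples of either kind. Replacing the samples one at a time bounds the advantage between $H_0$ and $H_1$ by $N/\Lambda$.

*Step 3: removing the secret.* The law of $H_1$ depends on $s'$ only through $M^\top s'\bmod q$. Since $q$ is an odd prime, the maps $s'\mapsto M^\top s'$ form a universal hash family.

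The leftover hash lemma (Håstad et al., 1999) concerns a universal family from a set $\mathcal S$ to a set $\mathcal R$. It states that a random member, paired with its value at a uniform input, is within total variation $\frac12\sqrt{|\mathcal R|/|\mathcal S|}$ of that member paired with a uniform value. So, at a cost of $\frac12\sqrt{q^d/2^{m'}}\le2^{-m/4}$, we may replace $M^\top s'$ by an independent uniform $b\in\mathbb Z_q^d$, shared by all samples:
$$H_2:\qquad\big(M\omega/q+E,\ \ \langle b,\omega\rangle/q+\tilde e\big).$$

*Step 4: reaching the uniform law.* A sample of $H_2$ is an LWE challenge with $m$ rows, plus independent Gaussian noise that raises the variances from $\alpha^2$ to $\nu^2$ and $m'\nu^2$. Adding this noise preserves the uniform law. Given the matrix, further samples can again be generated. Replacing the samples one at a time bounds the advantage between $H_2$ and uniform points by $N/\Lambda$.

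*Size and precision.* Each reduction has size at most $C'+Nn^{c'}\le\Lambda$, and its coins can be fixed. In every hybrid, each coordinate passed to an encoder is uniform or has an independent Gaussian summand of standard deviation at least $\alpha$. Its density is therefore at most $\mathrm{poly}(m)$. Each encoder has $O(m)$ discontinuities. So reading the challenge to $d^3$ bits, and sampling to $\mathrm{poly}(n)$ bits, changes an example with probability at most $2^{-m}$. Over all hybrids this costs $O(N^22^{-m})$.

The total advantage is at most
$$\frac{2N}{\Lambda}+2^{-m/4}+2N\exp(-2m)+O(N^22^{-m})\le\frac{3N}\Lambda.\qquad∎$$

**Proof of Theorem 10.** We compare training on $\mathcal D_s$ with training on $\mathcal D_0$, following Abbe and Sandon (2020) and Abbe and Boix-Adserà (2022).

Let $\psi$ be the density of the truncated noise $e$ on $\mathbb T$. Then $\int\psi^2\le\max\psi\le1/\tau=32\sqrt m$. Relative to the law in which $z$ is uniform and independent of $y$, the latent pair $(z,y)$ behind $\mathcal D_s$ has density $1+F_s$, where
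$$F_s(z,y)=\psi\big(\langle s,z\rangle-\tfrac{1-y}4\big)-1.$$
We have $F_{-s}=F_s$. If $\tilde s\ne\pm s$, then $s$ and $\tilde s$ are linearly independent, so $(\langle s,z\rangle,\langle\tilde s,z\rangle)$ is uniform on $\mathbb T^2$. The $2^{m-1}$ distinct functions $F_s$ are thus orthogonal, and each has squared norm at most $32\sqrt m$.

Let $G(x,y)$ be any vector-valued function with $\|G\|\le1$. Applying Bessel's inequality to each coordinate of $\mathbb E[G\mid z,y]$ gives
$$\mathbb E_s\big\|\mathbb E_{\mathcal D_s}G-\mathbb E_{\mathcal D_0}G\big\|^2\le\Delta:=64\sqrt m\,2^{-m}.\tag6$$

Let $P_s$ and $P_0$ be the laws of the training trajectory under $\mathcal D_s$ and $\mathcal D_0$. By the chain rule for relative entropy and (6),
$$\mathbb E_s\mathrm{KL}(P_0\|P_s)=\sum_{t<T}\mathbb E_{P_0}\mathbb E_s\frac{\|\mathbb E_{\mathcal D_s}G(\theta_t,\cdot)-\mathbb E_{\mathcal D_0}G(\theta_t,\cdot)\|^2}{2\lambda^2}\le\frac{T\Delta}{2\lambda^2}.$$
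Pinsker's and Jensen's inequalities give $\mathbb E_s\mathrm{TV}(P_0,P_s)\le\sqrt{T\Delta}/(2\lambda)$.

A classifier trained on $\mathcal D_0$ is independent of $s$, and its error on $\mathcal D_0$ is at least $\frac12-\frac1{2n}$. Apply (6) to its error indicator. Its error on $\mathcal D_s$, averaged over $s$, is then at least $\frac12-\frac1{2n}-\sqrt\Delta$. Passing from $P_0$ to $P_s$ loses at most a further $\sqrt{T\Delta}/(2\lambda)$.

Finally, the coupling of Lemma 1, applied with $g_s$ or $g_s'$, shows that training and testing on $\mathcal D_s$ gives the same expected error for every $s$. The average over $s$ is therefore the expected error on $(f,\mathcal D)$. Since $\sqrt\Delta=8m^{1/4}2^{-m/2}$, the bound follows. ∎
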